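\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[ruled]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwOutput}{Output}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sigon}{\mathrm{on}}
\newcommand{\sigoff}{\mathrm{off}}
\newcommand{\signode}{\mathrm{node}}

\title{The Approximation Threshold of Feature Highlighting\\ for Sophisticated Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An algorithm that assists a human decision-maker may be able to show only $k$ of the $d$ features of a case. A \emph{sophisticated} decision-maker learns both from the values shown and from the choice of features. Guo and Spiess (2026) prove that exactly optimal highlighting for such an agent is NP-hard, using a specially constructed loss. We determine how well the problem can be approximated for binary features and ordinary squared recovery loss. The threshold is the number of features $d$. For every fixed $\eps>0$, a deterministic polynomial-time algorithm comes within a factor $(1+\eps)d$ of the optimal risk at every bandwidth, while a factor $(1-\eps)d$ is NP-hard at every sufficiently large constant bandwidth. A factor $cd$, for an absolute constant $c>0$, is NP-hard at every fixed bandwidth, even under a prior that is uniform on its support. For $k=1$, it is NP-hard to tell whether the optimal risk is at most one or of order $d$. If the agent instead predicts a linear outcome, no finite factor is achievable unless $\mathrm{P}=\mathrm{NP}$.
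\end{abstract}

\section{Introduction}

A doctor reading a patient file, or a manager reading an application, has time for only a few of its details. An algorithm can help by choosing which details to show. A reader who knows how this choice is made can also draw conclusions about the details that were left out. The designer of the algorithm then has to decide what each selection should mean, subject to the constraint that every displayed value is true.

\citet{GS} formalize this task as \emph{feature highlighting}. Their Theorem~1 shows that finding an optimal policy for a sophisticated agent is NP-hard, even if features are binary and only one can be shown. This leaves two questions. First, the loss in their reduction is built for the purpose, so the result does not cover the natural goal of recovering the features. Second, the reduction starts from Euclidean $2$-means, which has an approximation scheme \citep{KSS}, so it does not exclude policies that are almost optimal.

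In this article, we answer both questions. For squared recovery of $d$ binary features, we show that the best approximation factor achievable in polynomial time is $d$, up to a factor arbitrarily close to one, unless $\mathrm{P}=\mathrm{NP}$.

We first show that a factor linear in $d$ is NP-hard at every fixed bandwidth, even when all possible cases are equally likely (Theorem~\ref{thm:linear}). When one feature is shown, the gap is also large in absolute terms. It is NP-hard to distinguish instances with optimal risk at most one from instances in which every policy is within a constant factor of showing nothing. A second reduction raises the hardness factor to $(1-\eps)d$ once the bandwidth exceeds a constant that depends only on $\eps$ (Theorem~\ref{thm:sharp}).

We then give an algorithm that meets this bound. Matching cases to distinct signals already achieves the factor $2d$. A local search that lets similar cases share a signal improves the factor to $(1+\eps)d$ (Theorem~\ref{thm:algorithm}). It runs in polynomial time even when the bandwidth is part of the input.

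Section~\ref{sec:literature} discusses earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:complexity} presents the lower bounds and the algorithm. Section~\ref{sec:extension} extends the hardness result to outcome prediction, and Section~\ref{sec:conclusion} concludes. Full proofs are in the appendix.

\section{Related Literature}\label{sec:literature}

Our question comes from work on algorithmic decision support and information design. Our methods come from approximation algorithms for matching and covering.

\subsection{Feature Revelation in Human--AI Decision Making}

The closest work is \citet{GS}. We use their model, and we reuse their idea of adding states whose only role is to occupy unwanted signals. Their algorithms optimize for a naive agent, who ignores the selection rule. Their Example~2 shows that a naive-optimal policy need not be within any finite factor of the sophisticated optimum. In other models of decision support, \citet{GRF} prove NP-hardness and exclude a fully polynomial approximation scheme for selecting tests under correlated features, and \citet{Gia} learn when to disclose supporting information under a budget. We know of no earlier approximation guarantee or constant-factor inapproximability result for sophisticated highlighting under recovery loss.

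\subsection{Information Design and Constrained Communication}

\citet{HMP} prove inapproximability results for persuasion with verifiable evidence, and \citet{DKQ} do so for persuasion with few signals. In both, sender and receiver have different objectives. \citet{BEHR} study common-interest games and bound the extra communication needed when a protocol must be found efficiently. Our setting has less freedom than these, since a single binary vector determines both the loss and the available signals. Assigning distinct consistent signals to binary vectors is a matching problem known from machine teaching \citep{ST}. It corresponds to zero risk in our model and is the starting point of our algorithm.

\subsection{Matching, Coverage, and Local Search}

\citet{CRSVZ} connect submodular maximization over perfect matchings to choosing a path in a directed graph. They obtain nearly logarithmic hardness under assumptions stronger than $\mathrm{P}\ne\mathrm{NP}$. Our sharp lower bound also passes from paths to perfect matchings. It needs a hard path problem in which each color appears a bounded number of times (Lemma~\ref{lem:paths}). We prove that lemma by known methods: a set system in the style of \citet{LY}, composed recursively in the spirit of \citet{HK}. The new step is to realize the resulting matching problem with binary features so that success costs $1$ and failure costs almost $d$. Our other reduction starts from vertex cover, as does the hardness proof for $k$-means of \citet{ACKS}.

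Our algorithm is a local search guided by an auxiliary potential, an idea we take from \citet{KMSV}. Its analysis cuts an exchange graph into small pieces, following \citet{LSV} and the shifting technique of \citet{Baker}.

\section{A Model of Highlighting for Feature Recovery}\label{sec:model}

An instance lists $n$ distinct \emph{states} $x\in\{0,1\}^d$, their rational prior probabilities $p_x>0$, and a bandwidth $k\ge1$. We write $p(C)=\sum_{x\in C}p_x$ for the mass of a set of states. The \emph{distance} between two states is their Hamming distance $\|x-y\|_2^2$.

\paragraph{Highlighting policy.}
A policy $\sigma$ assigns to each state a set $\sigma(x)\subseteq[d]$ of at most $k$ coordinates. A \emph{signal} is a pair $(I,z)$ with $|I|\le k$ and $z\in\{0,1\}^I$, so there are at most $(2d+1)^k$ signals. State $x$ \emph{can send} $(I,z)$ if $x_I=z$. Under $\sigma$, it sends $(\sigma(x),x_{\sigma(x)})$. The states that send the same signal form a \emph{cell}.

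\paragraph{Decision and loss.}
The agent observes the signal, chooses $a\in\R^d$, and incurs the loss $\|a-x\|_2^2$. A sophisticated agent knows $\sigma$ and therefore chooses the mean of the cell. The contribution of a cell $C$ to the expected loss is
\begin{equation}\label{eq:cell}
V(C):=\min_{a}\sum_{x\in C}p_x\|a-x\|_2^2
=\frac{1}{p(C)}\sum_{\{x,y\}\subseteq C}p_xp_y\|x-y\|_2^2 .
\end{equation}
The first expression shows that $V$ is monotone under inclusion. It also shows that any rule for responding to signals gives an upper bound on the sophisticated agent's loss.

\paragraph{Design objective.}
The risk $R^S(\sigma)$ is the sum of $V(C)$ over all cells, and $R^\star:=\min_\sigma R^S(\sigma)$. Randomization does not lower $R^\star$, because against fixed responses every state has a best signal. We say that a factor $\rho$ is \emph{NP-hard} if, given an instance and a number $\theta>0$, it is NP-hard to distinguish $R^\star\le\theta$ from $R^\star>\rho\theta$. The risk of a given policy is easy to compute, so such hardness applies both to estimating $R^\star$ and to finding a policy.

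\section{Computational Complexity of Approximation}\label{sec:complexity}

The factor $d$ has a simple source. Consider a rare state that must share a signal with a much likelier one. Its loss is about $1$ if that state is a neighbor, and it can be about $d$ otherwise. We show that it is hard to tell which of these cases holds for almost all rare states, and that no larger gap is hard.

\subsection{Hardness at Every Bandwidth}

Our first result strengthens Theorem~1 of \citet{GS} in their own setting of binary features and $k=1$, and extends it to every fixed bandwidth.

\begin{theorem}[Linear hardness under a uniform prior]\label{thm:linear}
There is an absolute constant $c>0$ such that, for every fixed $k\ge1$, the factor $cd$ is NP-hard, even if the prior is uniform on its support. For $k=1$ and such priors, it is NP-hard to distinguish $R^\star\le1$ from $R^\star>cd$.
\end{theorem}

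For comparison, showing nothing always has risk at most $d/4$.

\begin{proof}[Proof sketch]
Given a graph of maximum degree three and a budget $\tau$, we create one signal for each edge and $\tau$ spare signals. Blocker states occupy all other signals. Each vertex becomes a family of nearby states, which can stay apart from all other families by taking either one spare signal or the signals of all its edges. All families can do so exactly when there is a vertex cover of size at most $\tau$. An error-correcting code puts different families at distance $\Omega(d)$, so each missing vertex in the cover costs $\Omega(d)$.
\end{proof}

\subsection{Sharp Hardness at Large Constant Bandwidth}

To reach the factor $d$, we need a problem in which either everything or almost nothing can be covered. A \emph{colored network} is a directed acyclic graph with a source and a sink, in which every node lies on a source--sink path and every arc has one color. It has \emph{frequency} at most $r$ if no color appears on more than $r$ arcs.

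\begin{lemma}[Colored paths with bounded frequency]\label{lem:paths}
For every $\beta\in(0,1)$ there is an integer $r$ such that, for colored networks of frequency at most $r$, it is NP-hard to distinguish the following cases: some source--sink path contains all colors, or every source--sink path contains at most a fraction $\beta$ of the colors.
\end{lemma}

\begin{theorem}[Sharp hardness]\label{thm:sharp}
For every $\eps\in(0,1)$ there is a $k_0$ such that, for every fixed $k\ge k_0$, the factor $(1-\eps)d$ is NP-hard.
\end{theorem}

\begin{proof}[Proof sketch]
We create exactly as many heavy states as there are signals, so a good policy must match them perfectly. We arrange that perfect matchings encode source--sink paths. Each color has a light state, and each arc has a heavy state at distance one from the light state of its color. The two can share a signal exactly when the arc is on the path. All other heavy states that a light state could join differ from it in almost every coordinate.
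\end{proof}

\subsection{An Algorithm That Attains the Threshold}

If there are at least $n$ sets $I\subseteq[d]$ with $|I|\le k$, giving each state its own set yields zero risk. Otherwise, fewer than $n^2$ signals can be sent by some state. We consider only these signals and let $m$ be their number. Fix $\eps\in(0,1)$, without loss of generality rational, and define the constants
\[
\eta=\eps/6,\qquad b=\lceil2/\eta\rceil,\qquad q=\lceil8/\eta^2\rceil,\qquad t=q(b+1)^q .
\]

\paragraph{Plans.}
A \emph{group} consists of a signal and between $1$ and $b$ states that can send it and have pairwise distance at most two. One of these states is designated the \emph{leader}, and the others are \emph{followers}. A group with followers is \emph{pooled}. A \emph{plan} $A$ is a collection of groups with distinct signals and disjoint sets of states. Let $F(A)$ be the mass of its followers, and let $U(A)$ be the mass of the \emph{uncovered} states, those in no group.

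The policy $\sigma_A$ lets each group send its signal and shows nothing in uncovered states. The agent could answer each group's signal with its leader, and any other signal with the zero vector. Hence
\begin{equation}\label{eq:planrisk}
R^S(\sigma_A)\le 2F(A)+d\,U(A).
\end{equation}

\paragraph{Matching benchmark.}
A plan without pooled groups is a matching between signals and states. Let $A_0$ be such a plan with the least uncovered mass. It is found by one maximum-weight matching computation.

\begin{lemma}[Matching is within a factor $2d$]\label{lem:matching}
We have $U(A_0)\le2R^\star$, and hence $R^S(\sigma_{A_0})\le2dR^\star$.
\end{lemma}

The factor two comes from cells such as two neighbors of equal mass $p$. They cost only $p/2$, but keeping one of them leaves mass $p$ uncovered. The next lemma shows that small pooled groups account for almost all savings of this kind.

\begin{lemma}[A reference plan]\label{lem:reference}
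There is a plan $O$ with $U(O)+\frac12F(O)\le R^\star/(1-\eta)$ whose pooled groups have total mass at most $2R^\star/\eta$.
\end{lemma}

\paragraph{Local search.}
By Lemma~\ref{lem:reference}, we can afford an uncovered mass of $U(O)+\frac12F(O)$. To reach it, we use a potential that counts leaders twice. For a group $g$, let $\Phi(g)$ be twice the mass of its leader plus the mass of its followers. For a plan,
\begin{equation}\label{eq:potential}
\Phi(A):=\sum_{g\in A}\Phi(g)=2-F(A)-2U(A).
\end{equation}
A \emph{move} is a plan $Q$ with at most $t$ pooled groups and any number of other groups. It \emph{displaces} a group of $A$ if it uses that group's signal or contains its leader. To apply $Q$ to $A$, delete the displaced groups, remove the states of $Q$ from the remaining groups, and add $Q$. The \emph{gain} of the move is
\[
G_A(Q):=\Phi(Q)-p(\text{followers of $A$ contained in $Q$})-\sum_{g\in A\text{ displaced by }Q}\Phi(g).
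\]

\begin{lemma}[Finding a best move]\label{lem:move}
Applying $Q$ to $A$ gives a plan with potential at least $\Phi(A)+G_A(Q)$. A move of maximum gain can be found in polynomial time.
\end{lemma}

\begin{algorithm}[h]
\caption{Matching with local pooling}\label{alg:local}
\DontPrintSemicolon
\KwInput{states, prior $p$, bandwidth $k$}
\KwOutput{highlighting policy}
\lIf{\textnormal{there are at least $n$ sets $I$ with $|I|\le k$}}{\Return a policy with distinct sets}
\lIf{$d<8/\eta$}{\Return an optimal policy, found by enumeration}
$A\gets A_0$;\quad $\gamma\gets2\eta\,U(A_0)/m$\;
\While{\textnormal{some move $Q$ has $G_A(Q)>\gamma$}}{apply $Q$ to $A$\;}
\Return $\sigma_A$\;
\end{algorithm}

\begin{theorem}[Attaining the threshold]\label{thm:algorithm}
For every fixed $\eps\in(0,1)$, Algorithm~\ref{alg:local} runs in polynomial time, with $k$ part of the input, and returns a policy $\sigma$ with $R^S(\sigma)\le(1+\eps)\,d\,R^\star$.
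\end{theorem}

\begin{proof}[Proof sketch]
Let $A$ be the final plan. We split $O$ into moves so that, apart from groups of small total potential, each group of $A$ is displaced by at most one move. None of these moves has a significant gain. Summing their gains gives $\Phi(O)-F(A)-\Phi(A)\le0$ up to a small error. By \eqref{eq:potential}, this says $U(A)\le U(O)+\frac12F(O)$. The follower mass remains $O(R^\star)$, so \eqref{eq:planrisk} gives the result.
\end{proof}

Together, Theorems~\ref{thm:sharp} and~\ref{thm:algorithm} identify $d$ as the approximation threshold, including its leading constant. Theorems~\ref{thm:linear} and~\ref{thm:algorithm} show that the threshold is $\Theta(d)$ at each fixed bandwidth separately.

\section{Extension to Outcome Prediction}\label{sec:extension}

Our algorithm relies on the fact that distinct states have distance between $1$ and $d$. Suppose instead that the agent predicts an outcome $y(x)\in\R$ under the loss $(a-y(x))^2$, another special case of the model of \citet{GS}. Distinct states may then share a signal at no cost, and no multiplicative guarantee survives.

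\begin{proposition}[No finite factor for linear outcomes]\label{prop:outcome}
For every fixed $k\ge1$, it is NP-hard to decide whether some policy has zero risk, even with binary features, a uniform prior on the support, and a linear outcome $y$. Hence, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm achieves any finite approximation factor.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

The difficulty of highlighting for a sophisticated agent persists under the plain recovery loss and under very coarse approximation. With $d$ binary features, efficient algorithms can guarantee a factor arbitrarily close to $d$ and, unless $\mathrm{P}=\mathrm{NP}$, no smaller multiple of $d$. Two questions remain. For a given small bandwidth such as $k=1$, we determine the order of the threshold but not its leading constant. In addition, the degree of our algorithm's running time grows quickly as $\eps$ shrinks, and we do not know whether the factor $2d$ can be beaten at a cost close to that of one matching.

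\appendix
\section*{Proofs}

In both reductions we give the states unnormalized weights, and \emph{cost} means the sum of \eqref{eq:cell} over cells under these weights. Normalizing divides all costs by the total weight. We may assume that the source instance is larger than any given constant, since smaller instances can be solved directly.

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
We reduce from a gap version of vertex cover.

\paragraph{Source problem.}
There is a constant $\delta>0$ for which the following is NP-hard \citep{AK,CC}. Given a graph on $N$ vertices, with all degrees between one and three, and an integer $\tau\le N$, distinguish the case that some vertex cover has size at most $\tau$ from the case that every vertex cover has size at least $\tau+\delta N$.

\paragraph{Construction.}
Let $d=6N$. There are $k-1$ \emph{anchor} coordinates, one \emph{slot} coordinate for each edge, and $\tau$ \emph{spare slots}. The remaining $D\ge3.5N-k$ coordinates hold codewords. For each slot, the signal that shows ones at this slot and at all anchors is called \emph{free}. Every other signal is \emph{blocked}.

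We need at most $K=N+(2d+1)^k$ codewords. Let $L=\lceil8\ln K\rceil$. By Hoeffding's inequality, a Hamming ball of radius $L/4$ contains at most a fraction $e^{-L/8}\le1/K$ of $\{0,1\}^L$. Greedy selection therefore finds $K$ words at pairwise distance at least $L/4$. This takes time $2^{O(L)}$, which is polynomial for fixed $k$. Repeat each word $\lfloor D/L\rfloor$ times and pad it with zeros. The resulting codewords have length $D$ and pairwise distance at least $(D-L)/4$. Give each vertex and each blocked signal its own codeword.

There are two kinds of states, all of weight one.
\begin{enumerate}
\item For each vertex $v$ and incident edge $e$, the state $x^{v,e}$ carries the codeword of $v$. It has ones at all anchors, all spare slots, and the slot of $e$, and zeros at the other slots. The free signals it can send are the spare ones and that of $e$.
\item Each blocked signal $(I,z)$ has a \emph{blocker}. Start from its codeword, put zeros at all anchors and slots, and overwrite the coordinates in $I$ by $z$. The blocker can send $(I,z)$. It cannot send a free signal, since all $k$ ones of that signal would have to lie in $I$, and then $(I,z)$ would be that free signal.
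\end{enumerate}
A \emph{family} is either the set of states of one vertex or a single blocker. Distinct states in one family have distance two. States in different families have distance at least $(D-L)/4-2k$, which is at least $d/10$ for large $N$.

\paragraph{Completeness.}
Take a vertex cover of size at most $\tau$. Let each blocker send its own signal. Let the family of each vertex in the cover send a separate spare signal. For $v$ outside the cover, let $x^{v,e}$ send the signal of $e$. Each edge has at most one endpoint outside the cover, so no cell mixes families. By \eqref{eq:cell}, each spare cell costs at most two, and all other cells are singletons. The total cost is at most $2N$.

\paragraph{Soundness.}
Suppose every vertex cover has size at least $\tau+\delta N$, and fix a policy. In each cell, choose a family with the most states there and say that it \emph{owns} the signal. Call a state \emph{stray} if its family does not own the signal it sends. Let $\Lambda$ be the number of stray states.

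Let $B$ be the set of vertices whose family fails to own the signal of some incident edge. A signal has at most one owner, so $B$ is a vertex cover. For $v\in B$, choose such an edge $e$. Either $x^{v,e}$ is stray, or the family of $v$ owns a spare signal, or it owns a blocked signal. At most $\tau$ vertices are of the second kind. Blockers that are not stray own distinct blocked signals, and there are as many blockers as blocked signals. The number of vertices of the third kind is therefore at most the number of stray blockers. It follows that $|B|\le\tau+\Lambda$, so $\Lambda\ge\delta N$.

Consider a cell with $w$ states, of which $\lambda$ are stray. No family has more than $w-\lambda$ states in it, so at least $w\lambda/2$ of its pairs come from different families. By \eqref{eq:cell}, it costs at least $\lambda d/20$. The total cost is thus at least $\delta Nd/20$.

\paragraph{The gap.}
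The two cost bounds differ by a factor $\delta d/40$. For $k=1$ there are $12N+1$ signals, at most $2.5N$ of which are free, so $2N\le n\le16N$. The two cases then give $R^\star\le1$ and $R^\star\ge\delta d/320$. Both claims hold with $c=\delta/400$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:paths}]
We reduce from Label Cover.

\paragraph{Source problem.}
An instance is a bipartite graph without isolated vertices, with edge set $E$ and a map $\pi_f:\Sigma\to\Sigma$ for each edge $f=(u,v)$. A labeling $\lambda$ of the vertices by $\Sigma$ satisfies $f$ if $\pi_f(\lambda(u))=\lambda(v)$. For every $\zeta>0$ there is a finite alphabet $\Sigma$ for which it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies at most a fraction $\zeta$ of them \citep{ALMSS,Raz}. We take $T=\lceil2/\beta\rceil$ and $\zeta=1/(2T^2)$. Let $\kappa=2^{-|\Sigma|-1}$, and choose a constant $H$ with $(1-\kappa)^H\le\beta/2$.

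\paragraph{Construction.}
Let $\Omega=E\times\{0,1\}^\Sigma$. For a left vertex $u$, a right vertex $v$, and a label $a$, define
\[
S_{u,a}=\{(f,z):f\ni u,\ z_{\pi_f(a)}=1\},\qquad
S_{v,a}=\{(f,z):f\ni v,\ z_a=0\}.
\]
These sets are nonempty, and each element of $\Omega$ lies in at least one and at most $2|\Sigma|$ of them. A labeling selects one set per vertex. Each endpoint of an edge $f$ covers half of the elements $(f,z)$, so the sizes of the selected sets sum to $|\Omega|$.

For each set, form a directed path with one arc for each element, colored by that element. Join the paths of each vertex in parallel, and join the resulting pieces in series. Call this network $\mathcal N_1$. Its source--sink paths correspond to labelings.

Let $\mathcal N_0$ be a single arc colored by the empty sequence. Obtain $\mathcal N_{h+1}$ from $\mathcal N_1$ by replacing each arc, say of color $\omega$, with a copy of $\mathcal N_h$ in which $\omega$ is prefixed to every color. The output is $\mathcal N_H$. It has polynomial size, color set $\Omega^H$, and frequency at most $r=(2|\Sigma|)^H$.

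\paragraph{Completeness.}
A labeling that satisfies all edges selects sets that cover $\Omega$. Following it in every copy at every level gives a path that contains all colors.

\paragraph{Soundness.}
Suppose every labeling satisfies at most a fraction $\zeta$ of the edges. We first show that any $j$ labelings, $1\le j\le T$, together leave at least a fraction $\kappa$ of $\Omega$ uncovered. Call $f=(u,v)$ consistent if $\pi_f$ maps one of the labels given to $u$ to one of the labels given to $v$. If each vertex follows one of the $j$ labelings, independently and uniformly at random, each consistent edge is satisfied with probability at least $1/T^2$. Hence at most half of the edges are consistent. For any other edge $f=(u,v)$, let $z$ be the indicator vector of the labels given to $v$. Then $(f,z)$ is uncovered. This gives at least $|E|/2=\kappa|\Omega|$ uncovered elements.

We now show by induction on $h$ that any $j\ge1$ source--sink paths in $\mathcal N_h$, with repetitions allowed, together contain at most a fraction
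\[
j/T+(1-\kappa)^h
\]
of the colors. This is trivial if $h=0$ or $j\ge T$. Consider $j<T$ paths in $\mathcal N_{h+1}$. They induce $j$ paths in $\mathcal N_1$. Let $j_\omega$ be the total number of times that the induced paths traverse an arc of color $\omega$. The average of $j_\omega$ over $\Omega$ is $j$, and $j_\omega=0$ for at least a fraction $\kappa$ of $\Omega$. The colors with prefix $\omega$ on the original paths come from $j_\omega$ source--sink paths of $\mathcal N_h$. The fraction of colors covered is therefore at most
\[
\frac1{|\Omega|}\sum_{\omega:\,j_\omega>0}\Bigl(\frac{j_\omega}{T}+(1-\kappa)^h\Bigr)\le\frac jT+(1-\kappa)^{h+1}.
\]
Taking $j=1$ and $h=H$ gives the bound $\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Apply Lemma~\ref{lem:paths} with $\beta=\eps/2$, set $k_0=2r+1$, and fix $k\ge k_0$. Take a colored network with $N$ colors and frequency at most $r$.

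\paragraph{Step 1: coordinates and free signals.}
Create one \emph{switch} coordinate for each arc. We define three kinds of \emph{free} signals:
\begin{enumerate}
\item for each arc $e$, a signal $\sigoff(e)$ that shows a one at the switch of $e$;
\item for each arc $e$, a signal $\sigon(e)$ that shows zeros at the switches of all other arcs with the color of $e$;
\item for each node $v$ other than the source, a signal $\signode(v)$ that shows no switch.
\end{enumerate}
Each free signal also shows ones on its own \emph{block} of new coordinates, whose size is chosen so that the signal shows exactly $k$ coordinates. The blocks are disjoint, and each has size at least $k-r>k/2$.

Let $d_0$ be the number of switch and block coordinates, and let $d=d_0^2$. Reserve $(2k+1)\lceil k\log_2(2d+1)\rceil$ further coordinates for \emph{tags}. The remaining $D=d-o(d)$ coordinates are \emph{padding}. All signals on these $d$ coordinates other than the free ones are \emph{blocked}.

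\paragraph{Step 2: network states.}
We create a state $y^\omega$ for each color $\omega$, states $h^e$ and $g^e$ for each arc $e$, and a state $w^v$ for each node $v$ other than the sink. The table lists the coordinates at which they equal one. All other coordinates are zero, and $\signode(v)$ is omitted when $v$ is the source.
\begin{center}
\small
\begin{tabular}{@{}p{2.7cm}p{6.8cm}p{5.4cm}@{}}
\toprule
State & Coordinates equal to one & Free signals it can send\\
\midrule
$y^\omega$ & all padding; the blocks of $\sigon(e)$ and $\sigoff(e)$ for all $e$ of color $\omega$ & $\sigon(e)$ for all $e$ of color $\omega$\\[3pt]
$h^e$, $e$ of color $\omega$ & those of $y^\omega$; the switch of $e$ & $\sigon(e)$, $\sigoff(e)$\\[3pt]
$g^e$, $e=(u,v)$ & the blocks of $\sigon(e)$ and $\signode(v)$ & $\sigon(e)$, $\signode(v)$\\[3pt]
$w^v$ & the block of $\signode(v)$; the switch of $e$ and the block of $\sigoff(e)$ for all $e$ leaving $v$ & $\signode(v)$, and $\sigoff(e)$ for all $e$ leaving $v$\\
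\bottomrule
\end{tabular}
\end{center}
The last column is exhaustive. In particular, if $e'\ne e$ has the color of $e$, then $h^e$ cannot send $\sigoff(e')$ because the switch of $e'$ is zero, and it cannot send $\sigon(e')$ because the switch of $e$ is one. The states in the table are distinct, since they can send different sets of free signals.

\paragraph{Step 3: blockers.}
Number the blocked signals starting from one. The tag of a blocked signal is the binary expansion of its number, written $2k+1$ times. To build the blocker of $s=(I,z)$, start with its tag and zeros elsewhere, and overwrite the coordinates in $I$ by $z$.

Suppose the resulting vector can send a free signal $s'$. Then the block of $s'$ lies in $I$. Since blocks have size greater than $k/2$, there is at most one such $s'$. Not all $k$ coordinates of $s'$ lie in $I$, because that would force $s=s'$. So $s'$ shows a switch outside $I$, and we flip that switch. This excludes $s'$ and changes no block, so it makes no other free signal available.

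Thus each blocker can send its own signal and no free signal. It has at most $k$ ones in the padding. Each tag was changed in at most $k$ places, so the tags remain distinct and nonzero, and all states are distinct.

\paragraph{Step 4: weights.}
The states $y^\omega$ are \emph{light} and have weight one. All other states are \emph{heavy} and have weight $M=2Nd$. The states $h^e,g^e,w^v$ are as many as the free signals, and the blockers are as many as the blocked signals. For fixed $k$, the construction takes polynomial time.

\paragraph{Completeness.}
Suppose a source--sink path contains all colors. Let each blocker send its own signal. For each arc $e=(u,v)$ on the path, let $h^e$ send $\sigon(e)$, let $w^u$ send $\sigoff(e)$, and let $g^e$ send $\signode(v)$. For each other arc $e$, let $h^e$ send $\sigoff(e)$ and let $g^e$ send $\sigon(e)$. For each node $v$ off the path, let $w^v$ send $\signode(v)$. The heavy states now send distinct signals.

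Let $y^\omega$ send $\sigon(e)$ for an arc $e$ of color $\omega$ on the path. It shares this signal with $h^e$, which is at distance one. Answering each signal with its heavy state shows that the cost is at most $N$.

\paragraph{Soundness.}
Suppose every source--sink path contains at most $\beta N$ colors, and fix a policy. If two heavy states share a cell, then \eqref{eq:cell} and monotonicity give a cost of at least $M/2=Nd$. Otherwise, the heavy states are perfectly matched to the signals. The blockers then take all blocked signals, and the states $h^e,g^e,w^v$ take all free signals.

Call an arc $e=(u,v)$ \emph{active} if $h^e$ sends $\sigon(e)$. In that case $g^e$ must send $\signode(v)$, and $\sigoff(e)$ must be sent by $w^u$. If $e$ is inactive, then $h^e$ sends $\sigoff(e)$, and $\sigon(e)$ must be sent by $g^e$. It follows that each node has at most one active entering arc and at most one active leaving arc, and that the source has exactly one active leaving arc. A node $v$ other than the source and sink has an active leaving arc exactly when $w^v$ does not send $\signode(v)$, which happens exactly when $v$ has an active entering arc. As the network is acyclic, the active arcs form a single source--sink path.

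At least $(1-\beta)N$ colors have no active arc. For such a color $\omega$, the state $y^\omega$ sends either a blocked signal or $\sigon(e)$ for an inactive $e$. The heavy state in its cell is then a blocker or $g^e$, and the padding puts it at distance at least $D-k$ from $y^\omega$. By \eqref{eq:cell} and monotonicity, a cell that contains $\lambda\le N$ such light states costs at least
\[
\frac{M\lambda}{M+\lambda}(D-k)\ge\lambda\Bigl(1-\frac1{2d}\Bigr)(D-k).
\]
The total cost is at least $(1-\eps/2)(1-o(1))Nd$. In both cases the cost exceeds $(1-\eps)dN$ for large networks, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:matching}]
Distinct states have distance at least one, so \eqref{eq:cell} gives
\[
V(C)\ge\frac{p(C)^2-\sum_{x\in C}p_x^2}{2p(C)}\ge\frac12\Bigl(p(C)-\max_{x\in C}p_x\Bigr).
\]
Matching each signal used by an optimal policy to a heaviest state of its cell therefore leaves mass at most $2R^\star$ uncovered. The risk bound follows from \eqref{eq:planrisk}.
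\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reference}]
We form at most one group from each cell $C$ of an optimal policy, using the signal of that cell. Let $z\in\{0,1\}^d$ be a coordinatewise weighted majority of $C$. It need not be a state. Let $\mu_j\le\frac12$ be the share of the mass of $C$ that differs from $z$ at coordinate $j$. Then
\begin{equation}\label{eq:majority}
V(C)=p(C)\sum_{j}\mu_j(1-\mu_j)=\sum_{x\in C}p_x\sum_{j:\,x_j\ne z_j}(1-\mu_j).
\end{equation}
Let $J=\{j:\mu_j>\eta\}$. The middle expression gives $V(C)\ge|J|\,\eta\,p(C)/2$. If $|J|\ge2/\eta$, then $p(C)\le V(C)$, and we leave all of $C$ uncovered.

Otherwise, let $K$ consist of the states in $C$ that either equal $z$ or are obtained from $z$ by flipping one coordinate in $J$. Then $|K|\le|J|+1\le b$, and the states in $K$ have pairwise distance at most two. If $K$ is nonempty, make it a group. Its leader is $z$ if $z\in K$ and is arbitrary otherwise.

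Every follower $x$ differs from $z$, so it contributes at least $p_x/2$ to the last expression in \eqref{eq:majority}. Every $x\in C\setminus K$ differs from $z$ in at least two coordinates or in a coordinate outside $J$, so it contributes at least $(1-\eta)p_x$. Summing over all cells gives $(1-\eta)U(O)+\frac12F(O)\le R^\star$, which implies the first claim. If $K$ is pooled, then $J\ne\emptyset$, and so $p(K)\le p(C)\le2V(C)/\eta$. Summing again gives the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:move}]
A group that is not displaced keeps its signal and leader, so the result of a move is a plan. Such groups lose only followers contained in $Q$, and removing a follower $x$ lowers the potential by $p_x$. This proves the first claim.

To find a best move, enumerate its collection $Q_0$ of pooled groups. There are polynomially many choices, because $b$ and $t$ are constants. For each choice, form a bipartite multigraph on the signals and states not used by $Q_0$, with two kinds of edges.
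\begin{enumerate}
\item Whenever $x$ can send $s$, add a \emph{new} edge $(s,x)$. Its weight is $p_x$ if $x$ is a follower in $A$, and $2p_x$ otherwise.
\item For each $g\in A$ not displaced by $Q_0$, add an \emph{old} edge of weight $\Phi(g)$ between its signal and its leader.
\end{enumerate}
The moves $Q$ with pooled part $Q_0$ correspond to the matchings of new edges. The old edges are pairwise disjoint, and those disjoint from such a matching are exactly the groups that $Q$ does not displace. Up to a term that depends only on $A$ and $Q_0$, the gain $G_A(Q)$ is therefore the weight of the new edges plus the weight of all old edges disjoint from them. Since old edges have positive weight, a maximum-weight matching in the multigraph gives a best move with pooled part $Q_0$.
\end{proof}

The analysis of the local search uses one more lemma.

\begin{lemma}[Cutting an exchange graph]\label{lem:cut}
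Consider a finite directed graph, with loops allowed, in which every vertex has out-degree at most one. Suppose some vertices are marked, marked vertices have in-degree at most $b$, and unmarked vertices have in-degree at most one. Then one can delete a random set of arcs, all entering marked vertices, so that each arc is deleted with probability at most $2/q$ and every remaining weakly connected component has at most $q(b+1)^q$ marked vertices.
\end{lemma}

\begin{proof}
The directed cycles are disjoint. On each cycle with at least $q$ marked vertices, delete one of the cycle's arcs that enter marked vertices, chosen uniformly. Each component now has a \emph{core}, which is either a vertex without a leaving arc or a cycle with fewer than $q$ marked vertices. Every other vertex has a unique directed path to the core.

The \emph{depth} of a marked vertex outside the core is the number of marked vertices outside the core on that path, counting the vertex itself. Choose a uniform residue modulo $q$, and delete all arcs entering marked vertices outside the core whose depth has this residue. Each of the two stages deletes a given arc with probability at most $1/q$.

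Every remaining directed path outside the cores has at most $q$ marked vertices. Unmarked vertices have in-degree at most one, so every remaining tree outside the cores has at most $1+b+\dots+b^{q-1}$ marked vertices. A core has at most $q$ marked vertices. It receives at most $qb$ arcs from outside, because an unmarked vertex on a cycle receives none. Each component thus has at most $q+qb(1+b+\dots+b^{q-1})\le q(b+1)^q$ marked vertices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
The first two cases of the algorithm return optimal policies. In the second, $d$ is bounded by a constant, and so are $n\le2^d$ and the number of policies. From now on, assume $m<n^2$ and $d\ge8/\eta$.

\paragraph{Running time and follower mass.}
The potential starts at $2-2U(A_0)$, never exceeds $2$, and grows by more than $\gamma$ in each iteration. There are therefore at most $m/\eta$ iterations, and none if $U(A_0)=0$. Each takes polynomial time by Lemma~\ref{lem:move}. Let $A$ be the final plan. By \eqref{eq:potential} and Lemma~\ref{lem:matching},
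\begin{equation}\label{eq:followers}
F(A)\le2-\Phi(A)\le2U(A_0)\le4R^\star,\qquad m\gamma\le4\eta R^\star .
\end{equation}

\paragraph{The exchange graph.}
Let $O$ be the plan from Lemma~\ref{lem:reference}. Form a directed graph on the $m$ signals. For each $g\in A$ whose leader belongs to a group of $O$, draw an arc from the signal of $g$ to the signal of that group. Mark the signals of the pooled groups of $O$. Out-degrees are at most one. The in-degree of a signal is at most the number of states that $O$ assigns to it. Hence Lemma~\ref{lem:cut} applies.

Call $g\in A$ \emph{cut} if its arc is deleted. This can happen only if its leader lies in a pooled group of $O$. By Lemma~\ref{lem:reference} and \eqref{eq:followers}, such groups have total potential at most $4R^\star/\eta+F(A)\le8R^\star/\eta$. We can therefore fix an outcome of the deletion for which
\begin{equation}\label{eq:cutcost}
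\sum_{g\text{ cut}}\Phi(g)\le\frac2q\cdot\frac{8R^\star}{\eta}\le2\eta R^\star .
\end{equation}

\paragraph{Uncovered mass.}
For each remaining component $i$, let $Q_i$ consist of the groups of $O$ whose signals lie in that component. Each $Q_i$ has at most $t$ pooled groups, so it is a move, and $G_A(Q_i)\le\gamma$ by the stopping rule. There are at most $m$ of these moves, and they partition $O$.

Each follower of $A$ is contained in at most one $Q_i$. A group $g\in A$ can be displaced only by the move that uses its signal and by the move that contains its leader. If both moves exist, then $g$ has an arc, and the two moves coincide unless $g$ is cut. Thus a cut group is displaced at most twice, and any other group at most once. Summing the gains and using \eqref{eq:potential} and \eqref{eq:cutcost}, we obtain
\begin{align*}
m\gamma\ \ge\ \sum_iG_A(Q_i)
&\ \ge\ \Phi(O)-F(A)-\Phi(A)-\sum_{g\text{ cut}}\Phi(g)\\
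&\ \ge\ 2U(A)-2U(O)-F(O)-2\eta R^\star .
\end{align*}
Lemma~\ref{lem:reference}, the bound on $m\gamma$ in \eqref{eq:followers}, and $\eta\le\frac12$ now give
\[
U(A)\le\frac{R^\star}{1-\eta}+3\eta R^\star\le(1+5\eta)R^\star .
\]

\paragraph{Risk.}
By \eqref{eq:planrisk}, \eqref{eq:followers}, and $d\ge8/\eta$,
\[
R^S(\sigma_A)\le8R^\star+(1+5\eta)\,d\,R^\star\le(1+6\eta)\,d\,R^\star=(1+\eps)\,d\,R^\star.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:outcome}]
Use the states from the proof of Theorem~\ref{thm:linear}. Let $j_1,\dots,j_D$ be the codeword coordinates, and set $y(x)=\sum_{i=1}^D2^ix_{j_i}$. The coefficients have polynomially many bits. The outcome is constant within each family and differs between families, so a policy has zero risk exactly when no state is stray. In the completeness case we constructed such a policy. In the soundness case, every policy has at least $\delta N>0$ stray states. An algorithm with any finite approximation factor would return a policy of zero risk whenever one exists, and would thus distinguish the two cases.
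\end{proof}

\end{document}
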